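# Single-Snapshot Nested Virtual Array Completion in Bounded Noise: Sharp Error Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sarangi, Hücümenoğlu and Pal proved that one noiseless snapshot of a nested array with $2M$ sensors determines its virtual array, for all $K$ real-amplitude sources, exactly when $K\le M$. We give a quantitative version for noise bounded by $\epsilon$, with no assumption on source separation. For fixed $K$ and growing $M$, the minimax completion error is $\Theta(M^\gamma\epsilon)$, and we determine $\gamma$ for every $K$. It equals $K-1$ if the amplitudes are complex or $M$ is odd. For real amplitudes and even $M$, it is about $2K/3$ and need not be an integer. The rate is attained by rank minimization restricted to signals with real frequencies. Without that restriction, a minimum-rank completion of four sources can have error exponential in $M$. The upper and lower bounds hold throughout the identifiable range of $K$ and differ by a factor that depends only on $K$.**

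***Index Terms*—Nested arrays, array interpolation, Toeplitz completion, minimax error, exponential sums.**

## I. Introduction

A nested array combines a short, dense uniform linear array (ULA) with a long, sparse one, so that $2M$ sensors span $M(M+1)$ positions [2]. When only one snapshot is available, the missing positions can be filled by low-rank Toeplitz completion. Sarangi, Hücümenoğlu and Pal [1, Theorem 1] showed that, without noise, this succeeds for all $K$ real-amplitude sources if and only if $K\le M$. Their sufficiency proof uses only the inner ULA. They left for future work the effect of the outer ULA on the noisy interpolation error, and the case of complex amplitudes.

Later work studied positive sources [3] and bounded the noisy angle error for a single positive source [4]. Noiseless ambiguities are governed by the Kruskal rank of the array manifold [5] and are analyzed for sparse arrays in [6], [7]. Separation-free bounds are known for extrapolation from an interval [8], [10] and for randomized sampling [9]. Applied to the inner ULA, interval extrapolation gives an error of order $M^{2K-1}\epsilon$. Decimation methods use sparse progressions of samples, but handle aliasing by taking extra shifted samples or by choosing the step [13], [14]. In a nested array, all positions are fixed in advance. To our knowledge, its worst-case completion error has not been determined for several sources.

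**Contributions:** Theorem 1 determines this error up to a factor depending only on $K$, for real and for complex amplitudes. For fixed $K$, the outer ULA lowers the exponent from $2K-1$ to at most $K-1$. It lowers it further exactly when the amplitudes are real, $M$ is even and $K\ge3$. Theorem 2 shows that the gain disappears, to leading order in the exponent, when $K=M^{1-o(1)}$. Theorem 3 shows that adding a noise tolerance to the program of [1] does not by itself give a polynomial error bound.

**Notations:** We write $j=\sqrt{-1}$, and $[a,b]$ is the set of integers between the reals $a$ and $b$. For a sequence $u$ on $\mathbb Z$, let $\|u\|_I=\max_{n\in I}|u(n)|$ and $\mathcal T_N(u)=[u(i-l)]_{i,l=0}^{N-1}$. For a polynomial $p(w)=\sum_l p_lw^l$, let $\|p\|_1=\sum_l|p_l|$.

For $\mathbb F\in\{\mathbb R,\mathbb C\}$, the class $\mathcal E_r(\mathbb F)$ consists of the sequences
$$f(n)=\sum_{k=1}^r x_kz_k^n,\qquad x_k\in\mathbb F,\quad |z_k|=1 .$$
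The *nodes* of $f$ are the distinct $z_k$ whose total amplitude is nonzero. The letters $c,C$ denote positive absolute constants. We write $A\lesssim B$ for $A\le C^rB$, with $r=2K$ in the proofs of the theorems.

## II. Problem Formulation

Let $M\ge2$, $L=M+1$ and $N=ML$. The nested array and its virtual array are
$$\mathbb S=[0,M]\cup\{mL-1:1\le m\le M\},\qquad \mathbb U=[0,N-1].$$
The two parts of $\mathbb S$ are the inner and outer ULAs. They share the sensor at $M$.

A scene with at most $K$ sources produces a virtual measurement $y_{\rm full}\in\mathcal E_K(\mathbb F)$. We observe $y\in\mathbb C^{\mathbb S}$ with
$$\|y-y_{\rm full}\|_{\mathbb S}\le\epsilon. \tag{1}$$
The minimax completion error is
$$R=\inf_{\widehat y}\ \sup_{y_{\rm full},\,y}\ \|\widehat y(y)-y_{\rm full}\|_{\mathbb U},$$
where $\widehat y$ ranges over all estimators and the supremum is subject to (1).

For real amplitudes, the program of [1] with a noise tolerance is
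$$\min_{u:\ u(-n)=\overline{u(n)}}\ \operatorname{rank}\mathcal T_N(u)\quad\text{subject to }\|u-y\|_{\mathbb S}\le\epsilon. \tag{P1}$$
We also consider its restriction to signals with real frequencies, which makes sense for either field:
$$\min_{u\in\mathcal E_N(\mathbb F)}\ \operatorname{rank}\mathcal T_N(u)\quad\text{subject to }\|u-y\|_{\mathbb S}\le\epsilon. \tag{P2}$$
By the Vandermonde decomposition, the objective of (P2) is the number of nodes of $u$. For $K\le N$ the true signal is feasible, so (P2) has solutions and all of them lie in $\mathcal E_K(\mathbb F)$. The program does not need to know $K$.

**Key Question:** *How does $R$ grow with $M$, and does rank minimization attain this growth?*

## III. Optimal Single Snapshot Interpolation in Noise

Put $K^\star=M$ if $\mathbb F=\mathbb R$, and $K^\star=\lfloor (M+1)/2\rfloor$ if $\mathbb F=\mathbb C$. With $\nu=\lfloor 2K/3\rfloor$, define
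$$\gamma=\begin{cases}
K-1, & \mathbb F=\mathbb C,\ \text{or } M \text{ odd, or } K\le2,\\
\nu-1, & \mathbb F=\mathbb R,\ M\text{ even},\ K\ge3,\ K\not\equiv1\pmod 3,\\
\nu-1+1/\nu, & \mathbb F=\mathbb R,\ M\text{ even},\ K\ge3,\ K\equiv1\pmod 3.
\end{cases}\tag{2}$$

**Theorem 1.** *Let $M\ge2$, $K\ge1$ and $\epsilon\ge0$.*

*(a) If $K\le K^\star$, then for every $y_{\rm full}\in\mathcal E_K(\mathbb F)$ and every $y$ satisfying (1), each solution $u$ of (P2) obeys*
$$\|u-y_{\rm full}\|_{\mathbb U}\le C^K K^{2K-1-\gamma}M^\gamma\epsilon .$$

*(b) Conversely, $R\ge c^KM^\gamma\epsilon$.*

*(c) If $K>K^\star$, then $R=\infty$, even for $\epsilon=0$.*

Thus $R=\Theta(M^\gamma\epsilon)$ for fixed $K$ and large $M$. The first exponents are listed below. The top row is justified at the end of this section.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Inner ULA alone | 1 | 3 | 5 | 7 | 9 | 11 | 13 | 15 |
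| Nested, complex or $M$ odd | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| Nested, real and $M$ even | 0 | 1 | 1 | 3/2 | 2 | 3 | 13/4 | 4 |

The proof rests on two facts. The inner ULA limits the growth of the error to a power set by its largest cluster of nodes. The outer ULA lets us remove one cluster, or two when the amplitudes are real and $M$ is even.

### A. Three Lemmas

The first lemma collects known tools. Part (i) is a form of Turán's inequality [8], and part (ii) uses an averaging argument from [9].

**Lemma 1.** *Let $g\in\mathcal E_r(\mathbb C)$, $r\ge1$, and let $I\subseteq J$ be nonempty finite integer intervals.*

*(i) If $|I|\ge r$, then $\|g\|_J\le e^{4r}(|J|/|I|)^{r-1}\|g\|_I$.*

*(ii) $\|g\|_I\le 4r2^r|I|^{-1}\sum_{n\in I}|g(n)|$.*

*Proof:* (i) Put $\lambda=|J|/|I|$ and $h=\lfloor |I|/r\rfloor\ge|I|/(2r)$. Let $n\in J$. By reflection, assume $n\ge\min I$. Write $n=n_0+mh$, with $n_0$ among the first $h$ points of $I$ and $0\le m\le2r\lambda$.

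Let $p$ interpolate $w^m$ at $z_1^h,\dots,z_r^h$, counted with multiplicity. In Newton's form, the divided difference of order $l$ is a sum of $\binom ml$ unimodular monomials. Therefore
$$\|p\|_1\le\sum_{l<r}2^l\binom ml\le e^{4r}\lambda^{r-1}.$$
The claim follows because $g(n)=\sum_{l<r}p_l\,g(n_0+lh)$ and each $n_0+lh$ lies in $I$.

(ii) This is trivial if $|I|\le4r$. Otherwise put $H=\lfloor(|I|-1)/(2r)\rfloor\ge|I|/(4r)$. Given $n\in I$, we may assume by reflection that $n+rH\in I$. For $1\le h\le H$, the recurrence with characteristic polynomial $\prod_k(w-z_k^h)$ gives
$$|g(n)|\le\sum_{l=1}^r\binom rl|g(n+lh)|.$$
Averaging over $h$ proves the claim. $\square$

Call a subset of the unit circle a *cluster* if its diameter is at most $1/(100L)$. Exponents governed by cluster size are familiar from Vandermonde conditioning [11], [12]. We need an extrapolation bound that assumes no gap between clusters. Its proof uses an exponential weight and the Takenaka–Malmquist basis, which also underlie the extrapolation bound in [10].

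**Lemma 2.** *Let $g\in\mathcal E_r(\mathbb C)$, and suppose no cluster contains more than $k$ of its nodes, where $1\le k\le r$. Then for every real $\lambda\ge1$,*
$$\|g\|_{[0,\lambda rL]}\lesssim\lambda^{k-1}\|g\|_{[0,rL]}.$$

*Proof:* Assume $\|g\|_{[0,rL]}\le1$. Let $z_1,\dots,z_s$ be the nodes and put $\rho=e^{-1/L}$. For $n\ge0$, Lemma 1(i) and the inequality $1+x\le2e^{x/2}$ give
$$|g(n)|\lesssim\Big(1+\frac n{rL}\Big)^r\lesssim e^{n/(2L)}.$$
Hence $\sum_{n\ge0}|g(n)|^2\rho^{2n}\lesssim L$.

Let $F(\xi)=\sum_{n\ge0}g(n)\xi^n$. The function $F(\rho\xi)$ lies in the span of the functions $(1-\rho z_i\xi)^{-1}$. For normalized arc length on the unit circle, this span has the orthonormal Takenaka–Malmquist basis [17]
$$e_i(\xi)=\frac{\sqrt{1-\rho^2}}{1-\rho z_i\xi}\prod_{l<i}\frac{\xi-\rho\bar z_l}{1-\rho z_l\xi},\qquad 1\le i\le s.$$
So $F(\rho\xi)=\sum_i\alpha_ie_i(\xi)$ with $|\alpha_i|\lesssim\sqrt L$. This is an identity of rational functions, and we may evaluate it at $\xi/\rho$. Put $d_l=|1-z_l\xi|=|\xi-\bar z_l|$. Since $1-\rho^2\le2/L$, we obtain
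$$|F(\xi)|\lesssim\sum_{i}\frac1{d_i}\prod_{l<i}\Big(1+\frac2{Ld_l}\Big). \tag{3}$$

Now take $|\xi|=\sigma:=e^{-1/(\lambda L)}$, so that $d:=\min_ld_l\ge1/(2\lambda L)$. Call $l$ *near* if $d_l\le1/(200L)$. The near nodes form a cluster, so there are at most $k$ of them. A factor in the product in (3) is at most $5\lambda$ if $l$ is near, and at most $401$ otherwise.

A term of (3) with at most $k-1$ near factors is therefore $\lesssim\lambda^{k-1}/d$. If a term has $k$ near factors, its index $i$ is not near. For one of those factors we then use
$$d_i^{-1}\big(1+2/(Ld_l)\big)\le401/d,$$
which gives the same bound. Thus $|F(\xi)|\lesssim\lambda^{k-1}\sum_l|1-z_l\xi|^{-1}$ on $|\xi|=\sigma$. By Parseval's identity,
$$\sum_{n\ge0}|g(n)|^2\sigma^{2n}\lesssim\frac{\lambda^{2k-2}}{1-\sigma^2}\lesssim\lambda^{2k-2}\cdot\lambda L .$$
The interval $[0,\lambda rL]$ has at least $\lambda L$ points, and $\sigma^{2n}\ge e^{-2r}$ on it. So the root mean square of $g$ there is $\lesssim\lambda^{k-1}$, and Lemma 1(ii) completes the proof. $\square$

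The next lemma constructs filters on the outer ULA. Part (ii) follows the idea of Kohlenberg's sampling on two interleaved grids [15].

**Lemma 3.** *Let $\mathcal A_1,\mathcal A_2$ be clusters with at most $r$ points in total, and let $a\in[0,M]$.*

*(i) There is a polynomial $p$ of degree less than $r$, with $\|p\|_1\lesssim1$, such that $z^a=z^{-1}p(z^L)$ on $\mathcal A_1$.*

*(ii) If $L$ is odd, there are polynomials $p,q$ of degree less than $r$, with $\|p\|_1+\|q\|_1\lesssim L$, such that $z^a=z^{-1}p(z^L)+z\,q(z^L)$ on $\mathcal A_1\cup\mathcal A_2$.*

*Proof:* We begin with an interpolation estimate. Let $\Omega\subseteq\{|w|\le2\}$ be a closed disc or a union of two disjoint closed discs, and let $\beta$ be analytic near $\Omega$. Take at most $r$ distinct unimodular points in $\Omega$, each at distance at least $1/100$ from $\partial\Omega$. Let $Q$ be the monic polynomial with these zeros. Hermite's formula [17] gives the interpolant of $\beta$ at these points as
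$$p(w)=\frac1{2\pi j}\oint_{\partial\Omega}\frac{Q(t)-Q(w)}{t-w}\,\frac{\beta(t)}{Q(t)}\,dt .$$
The first fraction is a polynomial in $w$ with coefficient norm at most $4^r$, and $|Q(t)|\ge100^{-r}$. Hence
$$\|p\|_1\lesssim\max_\Omega|\beta|. \tag{4}$$

An empty cluster can be ignored. Otherwise choose $v_i\in\mathcal A_i$, put $w_i=v_i^L$, and define $\phi_i(w)=v_i(w/w_i)^{1/L}$ on $|w-w_i|<1$, using the principal branch. For $z\in\mathcal A_i$ we have $|z^L-w_i|\le1/100$ and $\phi_i(z^L)=z$. Also $|\phi_i(w)^b|\le2$ whenever $|w-w_i|\le1/2$ and $b\in[-L,L]$.

For (i), interpolate $\phi_1^{a+1}$ at the points $z^L$, $z\in\mathcal A_1$, and apply (4) on the disc of radius $1/2$ about $w_1$.

For (ii), suppose first that $|w_1-w_2|>1/10$. Take $q=0$, and apply (4) to the function equal to $\phi_i^{a+1}$ on the disc of radius $1/25$ about $w_i$, for $i=1,2$.

Otherwise let $\Omega$ be the disc of radius $1/4$ about $w_1$. Both $\phi_1$ and $\phi_2$ are analytic $L$-th roots of $w$ there, so $\phi_2=\eta\phi_1$ for a constant $\eta$ with $\eta^L=1$. If $\eta=1$, interpolate $\phi_1^{a+1}$ and take $q=0$. If $\eta\ne1$, then $\eta^2\ne1$ because $L$ is odd, and so $|\eta-\eta^{-1}|\ge2\sin(\pi/L)\ge4/L$. The functions
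$$\beta_-=\phi_1^{a+1}\frac{\eta-\eta^a}{\eta-\eta^{-1}},\qquad \beta_+=\phi_1^{a-1}\frac{\eta^a-\eta^{-1}}{\eta-\eta^{-1}}$$
are then bounded by $L$ on $\Omega$. They satisfy $z^a=z^{-1}\beta_-(w)+z\beta_+(w)$ for both $z=\phi_1(w)$ and $z=\eta\phi_1(w)$. Take $p$ and $q$ to be their interpolants at the points $z^L$, $z\in\mathcal A_1\cup\mathcal A_2$, and apply (4). $\square$

### B. Proof of Theorem 1(a)

Put $r=2K$ and $\mu=M/r$. The error $u-y_{\rm full}$ lies in $\mathcal E_r(\mathbb F)$ and is bounded by $2\epsilon$ on $\mathbb S$. By homogeneity, it suffices to prove that every $f\in\mathcal E_r(\mathbb F)$ with $\|f\|_{\mathbb S}\le1$ satisfies
$$\|f\|_{\mathbb U}\lesssim r^{r-1}\mu^\gamma. \tag{5}$$

For real amplitudes, $f(-n)=\overline{f(n)}$. Thus $|f|\le1$ on $[-M,M]$ in the real case and on $[0,M]$ in the complex case. Since $K\le K^\star$, this interval has at least $r$ points. Lemma 1(i) gives
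$$\|f\|_{\mathbb U}\lesssim M^{r-1},\qquad \|f\|_{[-1,2rL]}\lesssim r^{r-1}. \tag{6}$$
If $\mu<1$, the first bound implies (5), because $\gamma\le r-1$. Assume from now on that $\mu\ge1$.

The sequence $m\mapsto f(mL-1)$ lies in $\mathcal E_r(\mathbb C)$ and is bounded by $1$ on $[1,M]$. Lemma 1(i) gives
$$|f(mL-1)|\lesssim1,\qquad |m|\le2M. \tag{7}$$
For real amplitudes, the same bound holds for $|f(mL+1)|=|f(-mL-1)|$.

Let $\mathcal A_1$ be a largest cluster of nodes of $f$, and let $\mathcal A_2$ be a largest cluster among the remaining nodes. Their sizes satisfy $r_1\ge r_2$, so $r_2\le K$.

*1) Removing one cluster:* Fix $a\in[0,M]$, take $p$ from Lemma 3(i), and set
$$g(n)=f(n+a)-\sum_{l<r}p_lf(n+lL-1).$$
This operation multiplies the amplitude at a node $z$ by $z^a-z^{-1}p(z^L)$, so it removes $\mathcal A_1$. Hence no cluster contains more than $k=\max(r_2,1)$ nodes of $g$. By (6), $\|g\|_{[0,rL]}\lesssim r^{r-1}$.

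Apply Lemma 2 to $g$, put $n=mL$, and bound the sum over $l$ by (7). For $1\le\lambda\le\mu$ this gives
$$|f(mL+a)|\lesssim r^{r-1}\lambda^{k-1},\qquad m\in[0,\lambda r],\quad a\in[0,M]. \tag{8}$$
With $\lambda=\mu$, these points cover $\mathbb U$. Since $k\le K$, this proves (5) in the first case of (2).

*2) Removing two clusters:* Now let $\mathbb F=\mathbb R$, let $M$ be even, and let $K\ge3$. Then $\nu\ge2$ and $r\le3\nu+2$. If $r_2\le\nu$, then (8) already gives (5). So assume $r_1\ge r_2\ge\nu+1$. The number $s$ of nodes outside $\mathcal A_1\cup\mathcal A_2$ satisfies
$$s\le r-r_1-r_2\le r-2\nu-2\le\nu. \tag{9}$$

Fix $a\in[0,M]$, take $p,q$ from Lemma 3(ii), and set
$$G(m)=f(mL+a)-\sum_{l<r}\big[p_lf((m+l)L-1)+q_lf((m+l)L+1)\big].$$
Both clusters are removed, so $G\in\mathcal E_{s'}(\mathbb C)$ with $s'=\max(s,1)$. By (7) and its mirror image,
$$|G(m)-f(mL+a)|\lesssim L\lesssim\mu,\qquad m\in[0,M]. \tag{10}$$
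For $1\le\lambda\le\mu$, (8) and (10) give $\|G\|_{[0,\lambda r]}\lesssim r^{r-1}(\lambda^{r_2-1}+\mu)$. Extend this bound to $[0,M]$ by Lemma 1(i), and use (10) again. Since $a$ was arbitrary,
$$\|f\|_{\mathbb U}\lesssim r^{r-1}\big(\lambda^{r_2-1}+\mu\big)(\mu/\lambda)^{s'-1}. \tag{11}$$

If $s\le\nu-1$, choose $\lambda=1$. Then (11) gives the exponent $s'\le\nu-1\le\gamma$.

If $s=\nu$, equality holds throughout (9). Hence $r_2=\nu+1$ and $2K=3\nu+2$, so $K\equiv1\pmod3$. Choose $\lambda=\mu^{1/\nu}$. The exponent of $\mu$ in (11) becomes
$$1+(\nu-1)^2/\nu=\nu-1+1/\nu=\gamma .$$
This proves (5). $\square$

### C. Proof of Theorem 1(b) and (c)

We use the standard two-point argument of optimal recovery [16]. Any $f\in\mathcal E_{2K}(\mathbb F)$ splits as $f_1-f_2$ with $f_1,f_2\in\mathcal E_K(\mathbb F)$. If $\|f\|_{\mathbb S}\le2\epsilon$, both signals are consistent with the observation $(f_1+f_2)/2$. Hence $R\ge\|f\|_{\mathbb U}/2$. For $\epsilon>0$ it follows that
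$$R\ge\Lambda\epsilon,\qquad \Lambda:=\sup\{\|f\|_{\mathbb U}:f\in\mathcal E_{2K}(\mathbb F),\ \|f\|_{\mathbb S}\le1\}. \tag{12}$$
For (b), we must show $\Lambda\ge c^KM^\gamma$. Since $\Lambda\ge1$ and $\gamma\le K$, we may assume $M\ge600$. Put $\theta=2\pi/L$.

*1) Integer exponents:* Let $D(n)=1-e^{2\pi jn/N}$. Then $|D|\le\theta$ on $[0,M]$. Also $|D|\ge1$ on $[N/6,5N/6]$, which contains $L$ consecutive integers.

Suppose $\Pi\in\mathcal E_s(\mathbb F)$ is nonzero and $L$-periodic, with $\Pi(-1)=0$. Then $f=\Pi D^{k-1}$ lies in $\mathcal E_{sk}(\mathbb F)$ and vanishes on the outer ULA. Therefore
$$\|f\|_{\mathbb S}\le\theta^{k-1}\max|\Pi|,\qquad\|f\|_{\mathbb U}\ge\max|\Pi| .$$
So $\Lambda\ge(L/2\pi)^{k-1}$ whenever $sk\le2K$. We make the following choices.

- For complex amplitudes, take $\Pi(n)=1-e^{j\theta(n+1)}$, $s=2$ and $k=K$.
- For odd $M$, take $\Pi(n)=1+(-1)^n$, $s=2$ and $k=K$.
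- In the second case of (2), take $\Pi(n)=\cos\theta n-\cos\theta$, $s=3$ and $k=\nu$.

For $K=1$, the bound $\Lambda\ge1$ suffices. For $K=2$, the sequence $f(n)=(1-e^{j\theta n})D(n)$ lies in $\mathcal E_4(\mathbb R)$ and has $\|f\|_{\mathbb S}\le2\theta$ and $\|f\|_{\mathbb U}\ge1$.

*2) Fractional exponents:* Here $2K=3\nu+2$ and $\nu\ge2$. Let $\Pi_0(n)=1-e^{j\theta n}$, so that $|\Pi_0(-1)|\le\theta$. Choose an integer $b$ with $\sin b\theta\ge1/2$. There are real numbers $\alpha,\beta$, with $|\alpha|\le3\theta$ and $|\beta|\le2\theta$, for which
$$\Pi(n)=\Pi_0(n)+\alpha+\beta e^{jb\theta n}$$
vanishes at $-1$. Thus $\Pi\in\mathcal E_3(\mathbb R)$ vanishes on the outer ULA, and $|\Pi-\Pi_0|\le5\theta$. Set
$$\delta=\nu M^{-1/\nu},\qquad P(n)=\sum_{l<\nu}\frac{(j\delta n/L)^l}{l!},\qquad f(n)=\Pi_0(n)e^{j\delta n/L}-\Pi(n)P(n).$$
Replacing $jn$ in $P$ by $(e^{jtn}-1)/t$ turns $f$ into a member of $\mathcal E_{2+3\nu}(\mathbb R)$. These sequences converge pointwise to $f$ as $t\to0$, so $f$ can be used to bound $\Lambda$ from below.

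To bound $f$ on $\mathbb S$, write
$$f=\Pi\cdot(e^{j\delta n/L}-P)+(\Pi_0-\Pi)e^{j\delta n/L}.$$
The second term is at most $5\theta$ in modulus. The first vanishes on the outer ULA. On $[0,M]$, Taylor's theorem gives $|e^{j\delta n/L}-P(n)|\le\delta^\nu/\nu!\le e^\nu/M$. Hence $\|f\|_{\mathbb S}\lesssim1/M$.

Since $\Pi_0$ has mean $1$ over a period, some $n\in[N-L,N-1]$ has $|\Pi_0(n)|\ge1$, and then $|\Pi(n)|\ge1/2$. Put $X=M^{1-1/\nu}/2\ge12$. At this $n$ we have $\delta n/L\ge\nu X$, so each term of $P(n)$ has modulus at most a quarter of the next. The last term has modulus at least $X^{\nu-1}$. Consequently
$$|f(n)|\ge\tfrac13X^{\nu-1}-2\ge\tfrac16X^{\nu-1}.$$
It follows that $\Lambda\ge c^KM^{1+(\nu-1)^2/\nu}=c^KM^\gamma$, which proves (b).

*3) Beyond the threshold:* It suffices to find $f\in\mathcal E_{2K}(\mathbb F)$ that vanishes on $\mathbb S$ but not on $\mathbb U$, and to scale it. Let $\chi_s\in\mathcal E_s(\mathbb R)$ be the indicator of the multiples of $s$.

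For real amplitudes and $K\ge L$, take $f(n)=\chi_L(n)(1-e^{j\pi n/L})$. This is the construction of [1] for $M+1$ sources.

For complex amplitudes and $2K\ge M+2$, take $f(n)=\chi_{M+2}(n+1)$. It vanishes on the outer ULA because $mL\equiv-m\pmod{M+2}$.

In both cases $f$ vanishes on $\mathbb S$ and $f(L)\ne0$. This proves (c). $\square$

**Remarks.**

1. At $\epsilon=0$, Theorem 1 gives the threshold of [1] for (P2); in that noiseless real case, [1] proves it for the larger program (P1). The complex threshold is an elementary Kruskal rank computation in the sense of [5]. The main new content is the rate.
2. With the inner ULA alone, the exponent is $2K-1$. The upper bound is (6), and the lower bound follows from $f=D^{2K-1}$.
3. The examples for integer $\gamma$ have all their nodes on the $N$-point DFT grid. The loss therefore occurs even for sources whose steering vectors on $\mathbb U$ are orthogonal.
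4. Theorem 1 also holds when the noise, the error, or both are measured by root mean square. Indeed, apply Lemma 1(ii) to the inner ULA, the outer ULA and $\mathbb U$. On $\mathcal E_{2K}(\mathbb C)$, the maximum and the root mean square over $\mathbb S$, or over $\mathbb U$, then agree up to a factor $C^K$.

## IV. Limits of the Guarantee

The factor $K^{2K-1-\gamma}$ in Theorem 1(a) cannot be replaced by $C^K$ over the whole range of $K$.

**Theorem 2.** *For either field and $2\le K\le K^\star$, we have $R\ge(cK/\log K)^{2K}\epsilon$.*

*Proof:* We bound $\Lambda$ in (12), and may assume that $K$ is large. Put $d=\lceil\log K\rceil$, $k=\lfloor2K/(d+2)\rfloor$ and $s=dk$. Then $d+2\le L$ and $k\le M$.

Let $H(t)$ be the divided difference of $\xi\mapsto e^{jt\xi}$ at $0,\dots,d-1$, each repeated $k$ times. The Hermite–Genocchi formula gives $|H(t)|\le|t|^{s-1}/(s-1)!$ for real $t$. By the residue formula,
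$$H(t)=\sum_{l<d}P_l(jt)e^{jlt},$$
where $P_l$ is a real polynomial of degree $k-1$ with leading coefficient $b_l/(k-1)!$, and $b_l=\prod_{l'\ne l}(l-l')^{-k}$.

Set $f(n)=(\cos\theta n-\cos\theta)H(\theta n)$. As in Section III-C, this is a pointwise limit of members of $\mathcal E_{(d+2)k}(\mathbb R)\subseteq\mathcal E_{2K}(\mathbb R)$. It vanishes on the outer ULA, so
$$\|f\|_{\mathbb S}\le2(2\pi)^{s-1}/(s-1)!.$$

For $a\in[0,M]$, the $(k-1)$-th finite difference of $m\mapsto f(mL+a)$ is
$$(2\pi j)^{k-1}(\cos\theta a-\cos\theta)\sum_{l<d}b_le^{jl\theta a}.$$
As a function of $a$ modulo $L$, this has Fourier coefficient $(2\pi j)^{k-1}b_{d-1}/2$ at frequency $d$. Since $b_{d-1}\ge d^{-s}$, its modulus is at least $(2\pi)^{k-1}d^{-s}/2$ for some $a$. It is also at most $2^{k-1}\|f\|_{\mathbb U}$, so $\|f\|_{\mathbb U}\ge d^{-s}/2$.

Using $s!\ge(s/e)^s$, we get $\Lambda\ge c^Kk^s$. Finally, $(2K-s)\log k\le(2k+d+2)\log k=O(K)$ and $k\ge cK/\log K$. $\square$

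Let $M\to\infty$ with $2\le K\le K^\star$ and $\epsilon>0$. Since $\gamma\ge K/3$, Theorems 1 and 2 give
$$\frac R\epsilon=\begin{cases}M^{(1+o(1))\gamma},&K=M^{o(1)},\\ M^{(2+o(1))K},&K=M^{1-o(1)}.\end{cases}$$
In the second regime, the inner ULA alone attains the same leading exponent, by (6).

Next we show that the restriction in (P2), which is unnecessary without noise [1], matters for every positive tolerance.

**Theorem 3.** *There are absolute constants $c>0$ and $M_0$ with the following property. For every $M\ge M_0$ and $\epsilon>0$, there is $y_{\rm full}\in\mathcal E_4(\mathbb R)$ for which (P1), with $y=y_{\rm full}$ on $\mathbb S$, has a solution $u$ satisfying $\|u-y_{\rm full}\|_{\mathbb U}\ge e^{cM}\epsilon$.*

*Proof:* By scaling, it suffices to treat one small absolute value of $\epsilon$. For $0<\kappa<1$, set
$$y_{\rm full}(n)=\frac j\kappa(1-e^{j\theta n})\sin\frac{\kappa n}L,$$
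$$u(n)=\frac j{2\kappa}\Big[(1-e^{j\theta(n+1)})e^{\kappa n/L}-(1-e^{j\theta(n-1)})e^{-\kappa n/L}\Big].$$
Then $y_{\rm full}\in\mathcal E_4(\mathbb R)$ and $u(-n)=\overline{u(n)}$. Since $u$ is a sum of four geometric sequences, $\operatorname{rank}\mathcal T_N(u)\le4$.

On the outer ULA, both sequences are bounded by $\theta/\kappa$. On $[0,M]$, both equal
$$v(n/L)+O(\kappa^2+\theta/\kappa),\qquad v(t)=jt(1-e^{2\pi jt}).$$

Let $h=\lfloor L/4\rfloor$. For any feasible $u'$, the principal submatrix of $\mathcal T_N(u')$ indexed by $\{0,h,2h,3h\}$ is entrywise within $O(\epsilon+\kappa^2+\theta/\kappa)$ of $V=[v((i-l)/4)]_{i,l=0}^3$. A diagonal unitary similarity turns $2V$ into the symmetric Toeplitz matrix with first row $(0,\,1/\sqrt2,\,2,\,3/\sqrt2)$, whose determinant is $1$.

Choose $\epsilon$ small, then $\kappa$ small, then $M_0$ large. With these choices, $u$ is feasible and every feasible point has rank at least $4$. So $u$ solves (P1). Some $n\in[N-L,N-1]$ has $|1-e^{j\theta(n+1)}|\ge1$, and there
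$$|u(n)-y_{\rm full}(n)|\ge\frac{e^{\kappa(M-1)}-6}{2\kappa}.$$
This exceeds $e^{\kappa M/2}\epsilon$ for large $M$. $\square$

## V. Conclusion

For a fixed number of sources and bounded noise, the worst-case error of single-snapshot nested array completion grows as $M^\gamma$, with $\gamma$ given by (2). Rank minimization over signals with real frequencies attains this rate, whereas unrestricted rank minimization can have exponentially large error. For real amplitudes and fixed $K\ge3$, choosing $M$ even gives a strictly smaller exponent.

Two questions remain open. When $K\approx M^\alpha$ with $0<\alpha<1$, our bounds give $\log(R/\epsilon)=\Theta(K\log M)$ but not the leading constant. Also, (P2) is nonconvex, like (P1), and we have not shown that a convex relaxation attains the same rate.

## References

[1] P. Sarangi, M. C. Hücümenoğlu, and P. Pal, "Single-snapshot nested virtual array completion: Necessary and sufficient conditions," *IEEE Signal Process. Lett.*, vol. 29, pp. 2113–2117, 2022.

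[2] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, no. 8, pp. 4167–4181, 2010.

[3] M. C. Hücümenoğlu, P. Sarangi, R. Rajamäki, and P. Pal, "To regularize or not to regularize: The role of positivity in sparse array interpolation with a single snapshot," in *Proc. IEEE ICASSP*, 2023.

[4] R. Rajamäki, M. C. Hücümenoğlu, P. Sarangi, and P. Pal, "Effect of beampattern on matrix completion with sparse arrays," arXiv:2401.06494, 2024.

[5] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 7, 1989.

[6] P.-C. Chen and P. P. Vaidyanathan, "Rank properties of manifold matrices of sparse arrays," in *Proc. Asilomar Conf. Signals, Syst., Comput.*, 2021.

[7] M. Pesavento, "Ambiguity analysis and design of sparse arrays via generalized Vandermonde rank conditions," arXiv:2606.00360, 2026.

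[8] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[9] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," in *Proc. IEEE FOCS*, 2016.

[10] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501, 2026.

[11] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," arXiv:1709.03146, 2017.

[12] D. Batenkov, L. Demanet, G. Goldman, and Y. Yomdin, "Conditioning of partial nonuniform Fourier matrices with clustered nodes," arXiv:1809.00658, 2018.

[13] A. Cuyt and W.-s. Lee, "How to get high resolution results from sparse and coarsely sampled data," arXiv:1710.09694, 2017.

[14] R. Katz, N. Diab, and D. Batenkov, "Decimated Prony's method for stable super-resolution," arXiv:2210.13329, 2022.

[15] A. Kohlenberg, "Exact interpolation of band-limited functions," *J. Appl. Phys.*, vol. 24, 1953.

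[16] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[17] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*. Amer. Math. Soc., 1935.
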